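\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\begin{document}
\title{Sharp Worst-Case Bounds for Identification and Inference in Network Formation Games with Unreported Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the probit network formation game of Candelaria and Ura (2023) when true links go unreported independently at an unknown rate and there are no false positives. Suppose that the $d$ exogenous regressors are discrete and include a constant, that a rank condition holds, and that the link probability takes at least $d+4$ values. We show that the identified set then has at most $d+2$ points. For every $d\ge5$, we construct equilibria that attain this bound. Conditional on suitable attributes, $d+2$ parameter values generate the same distribution of the entire observed network, and they disagree on the sign of every network externality. If the conditions hold in the limit as the number of agents $n$ grows, the test-inversion confidence set has total length $O_p(n^{-1/(2d+4)})$ in each coordinate. For $d\ge5$, no procedure that is valid conditional on the attributes has a better worst-case rate, even where the limiting identified set is a single point. With independent shocks, the corresponding optimal rate is $n^{-1/(d+2)}$.
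\begin{description}
\item Keywords: Link misclassification, Network formation, Finite identified sets, Minimax lower bounds, Total positivity
\item JEL Codes: C13, C25, C31
\end{description}
\end{abstract}

\section{Introduction}\label{sec1}

Survey respondents often fail to report their connections, and the researcher seldom knows how often this happens. \citet{CU}, henceforth CU, introduce such errors into the incomplete-information network formation game of \citet{leung}. They derive moment equalities whose solution set contains the true parameter, and they prove coverage for two confidence sets. The first inverts a test of the moment equalities. The second, which they recommend for computational reasons, takes a union over all error rates that the researcher is willing to consider. Their results leave open how large the solution set can be, whether the rest of the network would reduce it, and how short a valid confidence set can be.

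We give exact worst-case answers for the leading specification in CU's application, in which the errors are false negatives at an unknown rate. The utility of a link depends on three network statistics and on $d$ discrete exogenous regressors, one of which is a constant.

Our first result is a dichotomy. Under a rank condition, either every feasible error rate fits the moments or at most $d+2$ rates do (Theorem \ref{thm1}). The second case applies whenever the link probability takes at least $d+4$ values. No genericity condition is needed. The proof writes the normal quantile function as a positive mixture of power functions, so that Descartes' rule of signs applies to the moment equalities.

Our second result shows that $d+2$ cannot be lowered for any $d\ge5$, even by using the distribution of the whole network given the attributes (Theorem \ref{thm2}). The difficulty is that three of the regressors are equilibrium beliefs, which cannot be chosen freely. We construct link probabilities for which all three beliefs reproduce the effect of changing the error rate. A game with no externalities, a game with only positive externalities, and a game with only negative externalities then produce identical data.

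Our third result concerns inference. When the conditions for a finite identified set hold in the limit, CU's test-inversion set has total length $O_p(n^{-1/(2d+4)})$ in each coordinate (Theorem \ref{thm3}). For $d\ge5$, no conditionally valid method improves on this rate in the worst case (Theorem \ref{thm4}). Thus one unknown error rate can slow inference on a network externality from $n^{-1/2}$ to $n^{-1/14}$ when $d=5$. If the shocks are independent across links, the optimal worst-case rate is $n^{-1/(d+2)}$.

Like CU, we condition on the attributes. When $d+4$ is a perfect square, Theorem \ref{thm2} and the $n^{-1/(2d+4)}$ lower bound hold with probability approaching one under random sampling of the agents. For other $d$, they require certain types to be equally numerous, and the bound for independent shocks always requires nearly balanced types. All the examples are deliberately unfavorable. They limit what can be guaranteed under the model's assumptions, and they do not describe a particular dataset.

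This paper belongs to the literature on inference from one large network \citep{leung,RS,GL}. \citet{LQT} recover link error rates from two reports of a link in order to estimate peer effects, without modeling link formation. Here each directed link is measured once, and the formation parameters are the object of interest.

The paper is also related to work on misclassified binary outcomes \citep{HAS,molinari}. The closest identification result that we know is by \citet{duan}, who characterize global identification of the misclassified logit model when the regressors are exogenous and have product support. Their argument varies some regressors while holding the others fixed. That is not possible for beliefs, which are functions of the attributes. Theorem \ref{thm1} allows an arbitrary finite support and counts the solutions when identification fails.

Several of our tools have precedents. \citet{DDM} bound the cardinality of an identified set in a panel model by counting zeros of exponential sums. The zero-counting method goes back to Laguerre; see \citet{PS} and \citet{karlin}. \citet{sargan} and \citet{RCBR} show that higher-order identification leads to slow rates, and \citet{CHT} obtain rates for set estimators from an assumed polynomial bound on the criterion. Our contribution is to find the largest order that this game allows and to realize it in equilibrium.

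Section \ref{sec2} sets out the model. Sections \ref{sec3} and \ref{sec4} treat identification and inference, and Section \ref{sec5} concludes. Proofs are in the appendix.

\section{Network Formation Game with Unreported Links}\label{sec2}

There are $n$ agents. Each ordered pair of distinct agents has a publicly observed attribute $X_{ij}\in\{x_1,\dots,x_J\}\subset\mathbb R^d$, whose first coordinate is one. The pairs with $X_{ij}=x_c$ form \emph{cell} $c$. Agent $i$ privately observes $\varepsilon_i=(\varepsilon_{ij})_{j\ne i}$. For a directed network $G$, let
$$
Z_{ij}(G)=\Big(G_{ji},\ \frac1n\sum_{k\ne i,j}G_{kj},\ \frac1n\sum_{k\ne i,j}G_{ki}G_{kj}\Big).
$$
These statistics measure reciprocity, in-degree, and common support. Agents choose their outgoing links simultaneously. If the true network is $G^*$, agent $i$ receives
$$
\frac1n\sum_{j\ne i}G^*_{ij}\big[(Z_{ij}(G^*),X_{ij}')\beta+\varepsilon_{ij}\big].
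$$
We call the first three coordinates of $\beta\in\mathbb R^{d+3}$ the \emph{externality coefficients}. Unless stated otherwise, probabilities are conditional on the attribute profile $X$ and on the equilibrium.

\begin{assumption}\label{A1}
(i) The $X_{ij}$ are identically distributed, and the attributes within disjoint sets of agents are independent.
(ii) The vectors $\varepsilon_1,\dots,\varepsilon_n$ and $X$ are mutually independent, and each $\varepsilon_{ij}$ is standard normal.
(iii) The agents play a symmetric Bayesian Nash equilibrium. At the realized $X$, the belief $E[Z_{ij}(G^*)]$ is the same for all pairs in a cell.
\end{assumption}

\begin{assumption}\label{A2}
The observed network $G$ is obtained by deleting each link of $G^*$ with probability $\rho\in[0,1)$, independently across links and of everything else.
\end{assumption}

Assumption \ref{A1} restates CU's Assumptions 1 and 2. Its last clause is the property that underlies their first-stage estimator (their Lemma 4), and we impose it directly. The shocks of one agent may be dependent. We speak of \emph{independent shocks} when all the $\varepsilon_{ij}$ are independent. Assumption \ref{A2} is CU's Assumption 3 with no false positives and with joint rather than pairwise independence. Our examples therefore lie within their model.

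Let $p_c=E[G_{ij}]$ and $\gamma_c=E[Z_{ij}(G)]$ for a pair in cell $c$. Let $W$ be the $J\times(d+3)$ matrix with rows $W_c=(\gamma_c,x_c')$. For a candidate parameter $\theta=(b,r)$, write
$$
\omega=1-r,\qquad D_\omega=\mathrm{diag}(\omega,\omega,\omega^2,1,\dots,1),\qquad f_\omega(z)=\Phi^{-1}(z/\omega)\quad(0<z<\omega),
$$
where $\Phi$ is the standard normal cdf. Scalar functions act on vectors entry by entry.

At the true value of $\omega$, the agents' beliefs and attributes in cell $c$ are $W_cD_\omega^{-1}$. Utility is linear in an agent's own links, so a link is formed exactly when $W_cD_\omega^{-1}\beta+\varepsilon_{ij}\ge0$. The true parameter $(\beta,\rho)$ therefore solves
\begin{equation}\label{moment}
p_c=\omega\,\Phi(W_cD_\omega^{-1}b),\qquad c=1,\dots,J.
\end{equation}
This is the condition in CU's Theorem 1 when there are no false positives.

\section{Identification Analysis}\label{sec3}

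Let $\Theta_I(p,W)$ be the set of $(b,r)\in\mathbb R^{d+3}\times[0,1)$ that satisfy Eq.~\eqref{moment}. CU show that it is an outer identified set. Equivalently, its elements satisfy $\omega>\max_cp_c$ and
\begin{equation}\label{linear}
f_\omega(p)=WD_\omega^{-1}b.
\end{equation}

\subsection{An Upper Bound on the Number of Solutions}

\begin{definition}
For $w\in\mathbb R^J$, form $\bar w$ by summing $w_c$ over the cells that share a value of $p_c$ and listing the sums in increasing order of that value. Let $S=S(p,W)$ be the smallest number of sign changes in $\bar w$, ignoring zeros, over all $w$ with $W'w=0$ and $\bar w\ne0$. Set $S=\infty$ if there is no such $w$.
\end{definition}

\begin{theorem}\label{thm1}
Suppose that $p\in(0,1)^J$ and that $W$ has rank $d+3$.
\begin{enumerate}
\item[(i)] If $S=\infty$, then $\Theta_I(p,W)$ has exactly one point for each $r\in[0,1-\max_cp_c)$.
\item[(ii)] If $S<\infty$, then $\Theta_I(p,W)$ has at most $S-1$ points, and $S-1\le d+2$.
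\end{enumerate}
Case (ii) holds whenever $p$ has at least $d+4$ distinct entries.
\end{theorem}

A continuum therefore requires the regressors to span every function of the link probability. At the other extreme, suppose that for some interval, the convex hull of the rows $W_c$ with $p_c$ inside the interval meets the convex hull of the remaining rows. Subtracting the two sets of convex weights shows that $S\le2$, and the parameter is point identified. This condition can be checked by linear programming.

The argument also restricts CU's set when both kinds of error are present.

\begin{corollary}\label{cor}
Consider the identified set in CU's Theorem 1, with false-positive rate $r_0$, false-negative rate $r_1$, and a constant among the regressors. If the observed link probability takes at least $d+4$ values, each $r_0$ is compatible with at most $d+2$ values of $r_1$. If it takes at least $d+5$ values, each $r_1$ is compatible with at most $d+3$ values of $r_0$.
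\end{corollary}

\subsection{Equilibria That Attain the Bound}\label{design}

Let $d\ge5$, and write $d+4=T^2+L$ with integers $T\ge3$ and $L\ge0$. Agents are assigned independently and uniformly to groups $1,\dots,T$. Each member of group $T$ also receives a uniform position on a cycle of length $2L+1$. The cell of a pair records the sender's group and the receiver's group. If both are in group $T$, it also records their distance on the cycle, which lies in $\{0,\dots,L\}$. There are thus $J=d+4$ cells. The distinct vectors $x_c$ attached to them are chosen in the proofs.

Call a profile \emph{even} if all positions on the cycle are equally populated. Every profile is even when $L=0$. Let $\pi_n$ be the vector of realized group shares, and let $\bar\pi=(1/T,\dots,1/T)$. Even profiles with $\|\pi_n-\bar\pi\|=O(1/n)$ exist for all large $n$.

\begin{theorem}\label{thm2}
Let $d\ge5$, and let $\rho^{(1)},\dots,\rho^{(d+2)}$ be distinct numbers in $(0,1)$. There are $x_1,\dots,x_J\in\mathbb R^d$ with the following property. Along any sequence of even profiles with $\pi_n\to\bar\pi$, for all large $n$, there are $d+2$ games that satisfy Assumptions \ref{A1} and \ref{A2} and such that:
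\begin{enumerate}
\item[(i)] The distribution of the entire network $G$ given $X$ is the same in all of them.
\item[(ii)] Their parameters converge, and their error rates have limits $\rho^{(1)},\dots,\rho^{(d+2)}$.
\item[(iii)] The vector $p$ has $d+4$ distinct entries, $W$ has rank $d+3$, and $\Theta_I(p,W)$ consists of exactly these $d+2$ parameters.
\item[(iv)] The three externality coefficients are zero in the first game. Their limits are all positive in another game and all negative in a third.
\end{enumerate}
The shocks can be taken to be independent.
\end{theorem}

In this example CU's outer set is sharp given $X$, so no further statistic of the network can reduce it. A confidence set with conditional coverage $1-\alpha$ in all these games must contain each of the $d+2$ parameters with probability at least $1-\alpha$. Hence an interval for any externality coefficient must, with probability at least $1-2\alpha$, contain positive and negative values that stay away from zero as $n$ grows.

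\section{Inference}\label{sec4}

By Theorem \ref{thm2}, the diameter of a valid confidence set cannot be guaranteed to vanish. We therefore measure a set by the \emph{total length}, or Lebesgue measure, of its projection on a coordinate. Let $\Theta=\mathcal B\times[0,\bar r]$, where $\mathcal B$ is compact and $0<\bar r<1$. We treat two models together by setting
$$
a_n=n^{-1/2}\ \text{ under Assumptions \ref{A1} and \ref{A2}},\qquad a_n=n^{-1}\ \text{ if the shocks are also independent}.
$$
We write $p_n$, $\gamma_n$ and $W_n$ to show the dependence on $n$.

\subsection{Length of the Test-Inversion Confidence Set}

Let $\hat p_c$ and $\hat\gamma_c$ be the averages of $G_{ij}$ and $Z_{ij}(G)$ over cell $c$. Let $N_n>0$ be the number of pairs in the smallest cell. Define $\mathcal C_n$ as the set of $\theta\in\Theta$ that satisfy Eq.~\eqref{moment} for some $(p,\gamma)$ with
$$
\|(p,\gamma)-(\hat p,\hat\gamma)\|_\infty\le2\sqrt{J/\alpha}\;a_nn^2/N_n.
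$$
This conservative set requires no condition on an asymptotic variance. CU's test-inversion set, $CI_n(\alpha)$, instead compares a studentized quadratic form in the sample moments with a $\chi^2_J$ quantile.

\begin{theorem}\label{thm3}
Suppose that Assumptions \ref{A1} and \ref{A2} hold and that $(\beta,\rho)\in\Theta$.
\begin{enumerate}
\item[(i)] For every $n$, $\Pr((\beta,\rho)\in\mathcal C_n)\ge1-\alpha$.
\item[(ii)] Suppose also that $\liminf N_n/n^2>0$ and $(p_n,W_n)\to(p,W)$, where $W$ has rank $d+3$ and $S=S(p,W)<\infty$. Then every coordinate projection of $\mathcal C_n$ has total length $O_p(a_n^{1/(S-1)})$, and hence $O_p(a_n^{1/(d+2)})$. The same holds for $CI_n(\alpha)$ with $a_n=n^{-1/2}$.
\end{enumerate}
\end{theorem}

No rate of convergence is required of $(p_n,W_n)$. When $S=2$, the total length is $O_p(a_n)$, as it would be if the error rate were known.

\subsection{A Matching Lower Bound}

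We return to the groups and cells of Section \ref{design}.

\begin{theorem}\label{thm4}
Let $d\ge5$ and $\rho\in[0,\bar r)$, and fix either choice of $a_n$. There are $x_1,\dots,x_J\in\mathbb R^d$, constants $C,h_0>0$, and a smooth path $\theta(h)=(b(h),\rho+h)$, $0\le h\le h_0$, with the following property. Take any sequence of even profiles with $\|\pi_n-\bar\pi\|\le a_n\log n$. For all large $n$, each $\theta(h)$ is the parameter of a game that satisfies Assumptions \ref{A1} and \ref{A2}, with independent shocks if $a_n=n^{-1}$. If $P_{n,h}$ denotes the distribution of $G$ given $X$ in that game, then:
\begin{enumerate}
\item[(i)] At $h=0$, the conditions in Theorem \ref{thm3}(ii) hold, and the limiting identified set is $\{\theta(0)\}$. All three externality coefficients vanish at $h=0$, and at least one has a nonzero derivative there.
\item[(ii)] $\|P_{n,h}-P_{n,0}\|_{TV}\le C\big(h^{d+2}/a_n+h\log n\big)$.
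\item[(iii)] Let $\mathcal I_n$ be any confidence set for the error rate, or for that externality coefficient, whose asymptotic coverage under $P_{n,h}$ is at least $1-\alpha$ uniformly in $h$. For every $\eta>0$ there is $\kappa>0$, not depending on $\mathcal I_n$, such that its total length satisfies
$$
\liminf_{n\to\infty}P_{n,0}\big(|\mathcal I_n|\ge\kappa\,a_n^{1/(d+2)}\big)\ge1-\alpha-\eta.
$$
\end{enumerate}
\end{theorem}

If $\Theta$ contains the path, Theorems \ref{thm3} and \ref{thm4} apply to the same games and their rates agree. Part (ii) also bounds the power of any test for strategic interaction. In this example, externalities of size $o(a_n^{1/(d+2)})$ along the path cannot be distinguished from zero. Allowing false positives enlarges the model, so parts (ii) and (iii) remain lower bounds in that case.

\begin{remark}[Random sampling of agents]\label{rem}
Let $a_n=n^{-1/2}$. If $d+4$ is a perfect square, we can take $L=0$. The condition on the profile then holds with probability approaching one, and part (iii) holds even when coverage and length are evaluated without conditioning on $X$. For arbitrary $d\ge5$, the unconditional bound holds with $d-1$ in place of $d+2$, using $T^2$ cells for any $T$ with $T^2\ge d+4$. Having many cells therefore does not by itself prevent slow rates.
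\end{remark}

\section{Conclusion}\label{sec5}

With an unknown false-negative rate, a rank condition, and at least $d+4$ distinct link probabilities, CU's moment equalities have at most $d+2$ solutions, counted with multiplicity. For $d\ge5$, equilibria can place these solutions apart, which leaves the signs of the externalities unidentified. They can also merge all the solutions into one, which forces the rate $n^{-1/(2d+4)}$. CU's test-inversion set attains that rate.

We have not determined the sharp bounds for $d\le4$, or when both error rates are unknown. Under random sampling of agents and dependent shocks, our lower and upper exponents coincide only when $d+4$ is a perfect square.

\appendix
\section{Proofs}

Zeros are counted with multiplicity. The letter $C$ denotes constants that do not depend on $n$. We write $\one$ for a vector of ones, $e_c$ for the unit vector of cell $c$, and $W^+=(W'W)^{-1}W'$.

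\subsection{Proofs of Theorem \ref{thm1} and Corollary \ref{cor}}

A function $F$ is \emph{completely monotone} if $(-1)^kF^{(k)}\ge0$ for all $k\ge0$. We use three classical facts.
\begin{itemize}
\item A completely monotone function on $(0,\infty)$ is the Laplace transform of a positive measure on $[0,\infty)$. This is Bernstein's theorem \citep[Chapter IV]{widder}.
\item For $0<z_1<\dots<z_M$, a nonzero sum $\sum_kA_kz_k^\lambda$ has no more real zeros in $\lambda$ than $(A_k)$ has sign changes \citep[Part V, Chapter 1]{PS}.
\item If each $A_k$ is instead a polynomial in $\lambda$ of degree less than $n_k$, and not all are zero, the sum has at most $\sum_kn_k-1$ real zeros (same reference).
\end{itemize}

\begin{lemma}\label{mix}
There is a positive measure $\mu$ on $(0,\infty)$, with infinite support, such that
$$
f_\omega'(z)=\int\omega^{-\lambda}z^{\lambda-1}\mu(d\lambda)\qquad\text{for all }0<z<\omega.
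$$
\end{lemma}

\begin{proof}
Let $\psi(t)=-\Phi^{-1}(e^{-t})$ for $t>0$. Differentiating $1-\Phi(\psi(t))=e^{-t}$ gives $\psi'=R\circ\psi$, where
$$
R(v)=\frac{1-\Phi(v)}{\Phi'(v)}=\int_0^\infty e^{-vs-s^2/2}\,ds
$$
is Mills' ratio. This well-known representation shows that $R$ is completely monotone on $\mathbb R$.

Set $R_0=R$ and $R_{k+1}=-R_k'R$. Products and negative derivatives of completely monotone functions are completely monotone, so every $R_k$ is. By induction, $(-1)^k\psi^{(k+1)}=R_k\circ\psi\ge0$. Bernstein's theorem gives $\psi'(t)=\int e^{-t\lambda}\mu(d\lambda)$.

As $t\to\infty$, $\psi'(t)\to0$, so $\mu$ has no atom at zero. As $t\downarrow0$, $\psi'(t)\to\infty$, so its support is infinite. The formula follows by differentiating $f_\omega(z)=-\psi(\log\omega-\log z)$ in $z$.
\end{proof}

\begin{lemma}\label{zeros}
Let $0<z_1<\dots<z_M$ and $j\in\{1,\dots,M\}$. Let $(A_0,\dots,A_M)\ne0$ satisfy $\sum_{k=1}^MA_k=0$, and define
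$$
g(\omega)=A_0f_\omega'(z_j)+\sum_{k=1}^MA_kf_\omega(z_k),\qquad\omega>z_M.
$$
(a) If $A_0=0$ and $(A_1,\dots,A_M)$ has $S$ sign changes, then $g$ has at most $S-1$ zeros.
(b) For any $A_0$, $g$ has at most $M-1$ zeros.
\end{lemma}

\begin{proof}
Because $\sum_{k\ge1}A_k=0$, we may replace $f_\omega(z_k)$ by $\int_{z_1}^{z_k}f_\omega'(z)\,dz$. Lemma \ref{mix} and Tonelli's theorem give the absolutely convergent integral
$$
g(e^t)=\int e^{-t\lambda}\frac{Q(\lambda)}{\lambda}\,\mu(d\lambda),\qquad Q(\lambda)=A_0\lambda z_j^{\lambda-1}+\sum_{k=1}^MA_kz_k^\lambda.
$$
The function $Q$ has at most $S$ real zeros in case (a), and at most $M$ in case (b). One of them is $\lambda=0$. Let $\lambda_1,\dots,\lambda_m$ be the positive points at which $Q$ changes sign. Then $m\le S-1$ in case (a), and $m\le M-1$ in case (b).

A Laplace transform can be differentiated under the integral on an open interval of absolute convergence. Hence
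$$
\prod_{l=1}^m\Big(\frac d{dt}+\lambda_l\Big)g(e^t)=\int e^{-t\lambda}\,\frac{Q(\lambda)}{\lambda}\prod_{l=1}^m(\lambda_l-\lambda)\,\mu(d\lambda).
$$
The integrand has one sign and vanishes at finitely many points. Since $\mu$ has infinite support, the integral is never zero. Each operator on the left maps $F$ to $e^{-\lambda_lt}(e^{\lambda_lt}F)'$, so by Rolle's theorem it lowers the number of zeros by at most one. Thus $g$ has at most $m$ zeros.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
By the rank condition, each $\omega$ corresponds to at most one $b$ in Eq.~\eqref{linear}.

If $S=\infty$, every $w$ with $W'w=0$ has $\bar w=0$, and so $w'f_\omega(p)=0$ for all $\omega>\max_cp_c$. Thus $f_\omega(p)$ is in the column space of $W$, which proves (i).

If $S<\infty$, take a $w$ that attains $S$. Its entries sum to zero because $\one$ is a column of $W$. Every solution of Eq.~\eqref{linear} is a zero of $w'f_\omega(p)$. By Lemma \ref{zeros}(a), applied to $\bar w$, there are at most $S-1$ of these.

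If $p$ has at most $d+3$ distinct entries, a finite $S$ is at most $d+2$. Otherwise, choose $d+4$ cells with distinct $p_c$. Their rows of $W$ are linearly dependent. The resulting $w$ has $\bar w\ne0$ and at most $d+3$ sign changes, so $S\le d+3$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
CU use a fourth observed mean $\gamma^4$, the sum of the two agents' in-degrees, along with our three, $\gamma^1,\gamma^2,\gamma^3$. With $\omega=1-r_0-r_1$, their condition reads $p=r_0\one+\omega\Phi(\ell)$. By the formula in their Lemma 2, the index vector $\ell$ lies in the span of $\gamma^1$, $\gamma^2$, $\gamma^3-r_0\gamma^4$ and the $d$ exogenous regressors.

For fixed $r_0$, we have $f_\omega(p-r_0\one)=\ell$, and the span does not depend on $\omega$. Choose a nonzero $w$ that is orthogonal to it and supported on $d+4$ cells with distinct $p_c$. Lemma \ref{zeros}(a) allows at most $d+2$ values of $\omega$.

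For fixed $r_1$, we have $f_\omega((1-r_1)\one-p)=-\ell$. Repeat the argument with $d+5$ cells and the span of $\gamma^1,\dots,\gamma^4$ and the exogenous regressors.
\end{proof}

\subsection{Construction of the Equilibria}

We first specify the distribution of the observed network, and then find games that generate it.

Let $\xi_{ic}$ be i.i.d.\ across agents and cells with density $\frac{15}{16}(1-v^2)^2$ on $[-1,1]$. They have mean zero and variance $1/7$. For $y\in(0,1)^J$ and small $\tau\ge0$, let $\mathbb P_{y,\tau}$ be the distribution of $G$ under which, given $\xi$, the links are independent and
$$
\Pr(G_{ij}=1\mid\xi)=y_c+\tau\xi_{ic}\qquad\text{for $(i,j)$ in cell $c$.}
$$

An agent's \emph{type} is her group, together with her position if she is in group $T$. Let $c(s,t)$ be the cell of a pair of types. In an even profile, the group shares $\pi$ determine the share $\pi(u)$ of each type $u$. Put $\nu=1/n$ and $\pi^{st}(u)=\pi(u)-\nu1\{u=s\}-\nu1\{u=t\}$. Under $\mathbb P_{y,\tau}$, the mean of $Z_{ij}(G)$ for a pair of types $(s,t)$ is
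$$
\Big(y_{c(t,s)},\ \sum_u\pi^{st}(u)\,y_{c(u,t)},\ \sum_u\pi^{st}(u)\Big[y_{c(u,s)}y_{c(u,t)}+\frac{\tau^2}7\,1\{c(u,s)=c(u,t)\}\Big]\Big).
$$
This vector is invariant under rotations and reflections of the cycle, so it depends only on $c(s,t)$. Stacking over cells defines a $J\times3$ matrix $\Gamma(y,\tau,\pi,\nu)$ that is polynomial in its arguments.

From now on, $s$, $t$ and $u$ denote groups, and $st$ denotes the cell of the groups $(s,t)\ne(T,T)$. Let $y_{TT}$ be the average of $y$ over ordered pairs of positions in group $T$. Then row $st$ of $\Gamma(y,0,\bar\pi,0)$ is
\begin{equation}\label{Gamma}
\Big(y_{ts},\ \frac1T\sum_{u=1}^Ty_{ut},\ \frac1T\sum_{u=1}^Ty_{us}y_{ut}\Big).
\end{equation}

The next lemma is the main step. It places all three beliefs in a space generated by changes in the error rate.

\begin{lemma}\label{key}
Let $\omega_1,\dots,\omega_K\in[1-\bar r,1]$ be distinct, and let $m_1,\dots,m_K$ be positive integers with sum $d+2$. Let $\mathcal V$ be the span of the constant function and the functions $\partial_\omega^jf_\omega|_{\omega=\omega_k}$ for $0\le j<m_k$. For every sufficiently small $\tau\ge0$, there is $y\in(0,1-\bar r)^J$ with distinct entries such that:
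\begin{enumerate}
\item[(a)] The space $V=\{\varphi(y):\varphi\in\mathcal V\}$ has dimension $d+3$ and contains the columns of $\Gamma=\Gamma(y,\tau,\bar\pi,0)$.
\item[(b)] The vectors $\one$, $f_{\omega_1}(y)$ and the columns of $\Gamma$ are linearly independent.
\item[(c)] There are smooth functions $\chi_c$, with disjoint compact supports in $(0,1-\bar r)$, such that $\chi_c=1$ near $y_c$ and $\tau\sup|\chi_c'|<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a starting point.} Choose $y^0$ with
$$
(y^0_{st})_{s,t\le3}=\varsigma\begin{pmatrix}1&1&1\\2&4&6\\3&8&13\end{pmatrix}
$$
for a small $\varsigma>0$. If $T=3$, the last entry is the average $y^0_{TT}$. For $u\ge4$, let $y^0_{u1},y^0_{u2},y^0_{u3}$ be a strictly increasing arithmetic progression. Make these and the remaining choices so that all entries lie in $(0,(1-\bar r)/2)$ and are distinct, apart from $y^0_{11}=y^0_{12}=y^0_{13}$. Then $y^0$ has $d+2$ distinct entries, and
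$$
v_u:=y_{u1}-2y_{u2}+y_{u3}
$$
vanishes at $y^0$ for every $u$.

We verify (b) at $y=y^0$ and $\tau=0$. Let $\Gamma^1,\Gamma^2,\Gamma^3$ be the columns of $\Gamma$. Eq.~\eqref{Gamma} gives the following inner products, where $*$ marks an irrelevant entry:
$$
\begin{array}{l|ccccc}
&f_{\omega_1}(y^0)&\Gamma^1&\Gamma^3&\Gamma^2&\one\\\hline
e_{11}-2e_{21}+e_{31}&<0&0&0&0&0\\
e_{21}-2e_{22}+e_{23}&*&\varsigma&0&0&0\\
e_{11}-e_{12}-e_{21}+e_{22}&*&*&>0&0&0\\
e_{12}-e_{11}&*&*&*&>0&0\\
e_{11}&*&*&*&*&1
\end{array}
$$
The first diagonal entry is negative because $\Phi^{-1}$ is strictly concave on $(0,1/2)$. The third and fourth equal $T^{-1}\sum_u(y^0_{u2}-y^0_{u1})^2$ and $T^{-1}\sum_u(y^0_{u2}-y^0_{u1})$. The array is triangular with nonzero diagonal, so (b) holds at and near $(y,\tau)=(y^0,0)$.

\emph{Step 2: a normal vector to $V$.} Set $y_{12}=\varsigma+\epsilon$ and $y_{13}=\varsigma+2\epsilon$. Let $\zeta=(y_{31},y_{22},y_{32})$ vary near its starting value $\zeta^0$, and keep the other entries fixed. Consider the $d+3$ linear functionals
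$$
\varphi\mapsto\varphi(y_c)\quad(c\ne12,13),\qquad\varphi\mapsto\varphi[y_{11},y_{12}].
$$
Brackets denote divided differences, which extend smoothly to $\epsilon=0$.

Apply these functionals to the $d+3$ functions that span $\mathcal V$. The resulting matrix is nonsingular at $(\zeta,\epsilon)=(\zeta^0,0)$. Otherwise, a nontrivial combination of $d+2$ evaluations and one derivative would annihilate $\mathcal V$. It would annihilate constants, and applying it to $f_\omega$ would give a function of $\omega$ with at least $d+2$ zeros. Lemma \ref{zeros}(b), with $M=d+2$, allows only $d+1$.

By Cramer's rule, there are therefore smooth functions $A_0$ and $A_c$ of $(\zeta,\epsilon)$ near $(\zeta^0,0)$ such that
$$
\varphi[y_{11},y_{12},y_{13}]=A_0\,\varphi[y_{11},y_{12}]+\sum_{c\ne12,13}A_c\,\varphi(y_c)\qquad\text{for all }\varphi\in\mathcal V.
$$
Multiplying by $2\epsilon^2$ shows that $V$ is orthogonal to the nonzero vector
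$$
w(\zeta,\epsilon)=e_{11}-2e_{12}+e_{13}-2\epsilon A_0(e_{12}-e_{11})-2\epsilon^2\sum_{c\ne12,13}A_ce_c.
$$
For $\epsilon\ne0$, the $d+3$ functionals are determined by the vector $\varphi(y)$, so $V$ has dimension $d+3$. Since $J=d+4$, it follows that $V=w(\zeta,\epsilon)^\perp$.

\emph{Step 3: placing the beliefs in $V$.} We must solve the three equations
$$
F(\zeta,\epsilon,\tau):=\Gamma(y,\tau,\bar\pi,0)'\,w(\zeta,\epsilon)=0.
$$
The function $F$ is smooth. By Eq.~\eqref{Gamma},
$$
F(\zeta,0,0)=\Big(y_{11}-2y_{21}+y_{31},\ \frac1T\sum_uv_u,\ \frac1T\sum_uy_{u1}v_u\Big)'.
$$
This vanishes at $\zeta^0$, where its Jacobian in $\zeta$ is
$$
\begin{pmatrix}1&0&0\\ 1/T&-2/T&-2/T\\ 3\varsigma/T&-4\varsigma/T&-6\varsigma/T\end{pmatrix}.
$$
The determinant is $4\varsigma/T^2\ne0$. The implicit function theorem gives a continuous solution $\zeta(\epsilon,\tau)$ with $\zeta(0,0)=\zeta^0$.

Fix a small $\epsilon>0$. For all small $\tau\ge0$, the resulting $y$ has distinct entries and satisfies (a) and (b). Choose the $\chi_c$ for the vector obtained at $\tau=0$. By continuity, they satisfy (c) for all small $\tau$.
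\end{proof}

\begin{lemma}\label{game}
Let $(y,\tau)$ satisfy Lemma \ref{key}(c). Let $x$ be a $J\times d$ matrix with first column $\one$ and distinct rows $x_c'$. There is a neighborhood $\mathcal N$ of $y$ with the following property. Suppose that the profile is even, $\tilde y\in\mathcal N$, $\omega\in[1-\bar r,1]$, and
\begin{equation}\label{equil}
f_\omega(\tilde y)=\big[\Gamma(\tilde y,\tau,\pi_n,1/n),\ x\big]D_\omega^{-1}b.
\end{equation}
Then some game with parameter $(b,1-\omega)$ satisfies Assumptions \ref{A1} and \ref{A2} and gives $G$ the conditional distribution $\mathbb P_{\tilde y,\tau}$. Its shock distribution does not depend on $\tilde y$, $b$ or the profile. The shocks are independent if $\tau=0$.
\end{lemma}

\begin{proof}
Choose $\mathcal N$ so that $\chi_c(\tilde y_c)=1$ for all $c$ and all $\tilde y\in\mathcal N$. Draw $\xi$ independently of $X$, and define
$$
H_i(q)=q+\frac\tau\omega\sum_c\xi_{ic}\,\chi_c(\omega q),\qquad0\le q\le1.
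$$
By (c), $H_i$ is a continuous cdf on $[0,1]$. Also $E[H_i(q)]=q$. Given $\xi$, draw the $U_{ij}$ independently from $H_i$, and set $\varepsilon_{ij}=-\Phi^{-1}(U_{ij})$. Each shock is standard normal, and the vectors $\varepsilon_i$ are independent of each other and of $X$. They are exchangeable in $j$, and they have independent entries if $\tau=0$.

Let agent $i$ form a link in cell $c$ exactly when $f_\omega(\tilde y_c)+\varepsilon_{ij}\ge0$. Given $\xi$, this has probability $H_i(\tilde y_c/\omega)=(\tilde y_c+\tau\xi_{ic})/\omega$. After independent deletion with probability $1-\omega$, the observed network has distribution $\mathbb P_{\tilde y,\tau}$.

The beliefs induced by these strategies are the rows of $\Gamma(\tilde y,\tau,\pi_n,1/n)\,\mathrm{diag}(\omega,\omega,\omega^2)^{-1}$, which are constant within cells. By Eq.~\eqref{equil}, the expected gain from a link in cell $c$ is $n^{-1}(f_\omega(\tilde y_c)+\varepsilon_{ij})$. The strategies are therefore best responses, and they do not depend on the agents' labels.

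Use these strategies at the given profile and its permutations. At other profiles, any symmetric equilibrium may be selected. One exists under Assumption \ref{A1}(i)--(ii) by \citet[Theorem 1]{leung}.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

\begin{proof}
Take $\bar r\in(\max_k\rho^{(k)},1)$. Apply Lemma \ref{key} with $\omega_k=1-\rho^{(k)}$, all $m_k=1$, and any sufficiently small $\tau\ge0$. The vectors $\one,f_{\omega_1}(y),\dots,f_{\omega_{d+2}}(y)$ form a basis of $V$. By (b), we can complete $\one$, $f_{\omega_1}(y)$ and the columns of $\Gamma$ to a basis by adding $d-2$ vectors $f_{\omega_k}(y)$, $k\in\mathcal K$.

For $k\in\mathcal K$, choose $\delta_k=\pm(1,1,1)'$, using each sign at least once. Let $x$ have the $d$ columns
$$
\one,\qquad f_{\omega_1}(y),\qquad f_{\omega_k}(y)-\Gamma\delta_k\quad(k\in\mathcal K).
$$
Its rows are distinct because its second column has distinct entries. The columns of $W_\infty=[\Gamma,x]$ form a basis of $V$. For $k\in\mathcal K$, the first three coordinates of $f_{\omega_k}(y)$ in this basis are $\delta_k$.

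Let $w$ span $V^\perp$. The function $g(\omega)=w'f_\omega(y)$ vanishes at all $d+2$ points $\omega_k$. By Lemma \ref{zeros}(a), these zeros are simple.

Now let $W_n=[\Gamma(y,\tau,\pi_n,1/n),x]$, which converges to $W_\infty$. For large $n$ it has rank $d+3$, and its column space is $w_n^\perp$ for some $w_n\to w$. Since $g$ changes sign at each $\omega_k$, the function $w_n'f_\omega(y)$ has zeros $\omega_{k,n}\to\omega_k$. We can take $\omega_{1,n}=\omega_1$, because $f_{\omega_1}(y)$ is a column of $x$. Define
$$
b_{k,n}=D_{\omega_{k,n}}W_n^+f_{\omega_{k,n}}(y).
$$
Each pair $(b_{k,n},\omega_{k,n})$ satisfies Eq.~\eqref{equil} with $\tilde y=y$. Lemma \ref{game} gives $d+2$ games in which $G$ has the same distribution, $\mathbb P_{y,\tau}$. This proves (i) and (ii). Theorem \ref{thm1} excludes further solutions, which gives (iii).

The vector $b_{1,n}$ selects the second column of $x$, so its externality coefficients are zero. For $k\in\mathcal K$, those of $b_{k,n}$ converge to $\mathrm{diag}(\omega_k,\omega_k,\omega_k^2)\delta_k$. This proves (iv). Taking $\tau=0$ gives independent shocks.
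\end{proof}

\subsection{Proof of Theorem \ref{thm3}}

\begin{proof}
\emph{Part (i).} The estimator $(\hat p,\hat\gamma)$ is unbiased. A function of independent variables has variance at most $\frac14\sum_l\Delta_l^2$ if changing the $l$th variable moves it by at most $\Delta_l$ \citep[Corollary 3.2]{BLM}.

The $n$ rows of $G$ are independent, and changing one row moves any coordinate of $(\hat p,\hat\gamma)$ by at most $n/N_n$. With independent shocks, the $n(n-1)$ links are independent, and changing one link moves any coordinate by at most $2/N_n$. In both cases, each standard deviation is at most $a_nn^2/N_n$. Chebyshev's inequality and a union bound over the $4J$ coordinates prove (i).

\emph{Part (ii).} Fix $B>0$, and work on the event that the estimation error is at most $Ba_n$. Its probability is at least $1-C/B^2$. The constants below may depend on $B$. Since $\Theta$ is compact, every $(b,1-\omega)\in\mathcal C_n$ satisfies
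\begin{equation}\label{approx}
\max_c\big|p_{n,c}-\omega\Phi(W_{n,c}D_\omega^{-1}b)\big|\le Ca_n.
\end{equation}

Elements of $CI_n(\alpha)$ satisfy Eq.~\eqref{approx} too, with $a_n=n^{-1/2}$. Indeed, CU's variance estimate is the sample variance of terms that are bounded uniformly on $\Theta$. Their acceptance rule therefore bounds the sample moments by $Cn^{-1/2}$. Their $c$th moment equals the frequency of cell $c$ times $\hat p_c-\omega\Phi((\hat\gamma_c,x_c')D_\omega^{-1}b)$, up to $O(1/n)$. The rest of the proof uses only Eq.~\eqref{approx}.

The arguments of $\Phi$ are bounded, so its values lie in $[2\delta,1-2\delta]$ for some $\delta>0$. In particular, $p\in(0,1)^J$. For large $n$, Eq.~\eqref{approx} places $\omega$ in the compact interval
$$
I=\{\omega>0:\delta\le p_c/\omega\le1-\delta\text{ for all }c\}.
$$
Since $\Phi^{-1}$ is Lipschitz on compact subsets of $(0,1)$, it also gives
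\begin{equation}\label{approx2}
\|f_\omega(p_n)-W_nD_\omega^{-1}b\|\le Ca_n.
\end{equation}

Let $w$ attain $S(p,W)$, and put $w_n=w-W_nW_n^+w$. Then $W_n'w_n=0$ and $w_n\to w$. Define $g_n(\omega)=w_n'f_\omega(p_n)$ and $g(\omega)=w'f_\omega(p)$. Eq.~\eqref{approx2} implies $|g_n(\omega)|\le Ca_n$.

Let $m$ be the number of zeros of $g$ in $I$. Lemma \ref{zeros}(a) gives $m\le S-1$. Passing to the limit in Eq.~\eqref{moment} at the true parameter shows that $m\ge1$.

The function $\Phi^{-1}$ is real analytic. We can therefore choose a bounded open complex rectangle $U\supset I$ such that $g$ and, for large $n$, $g_n$ are holomorphic near $\overline U$, with $g_n\to g$ uniformly there. We take $U$ small enough that $g$ has no zeros in $\overline U\setminus I$. By Rouch\'e's theorem, $g_n$ has exactly $m$ zeros $z_{1,n},\dots,z_{m,n}$ in $U$ for large $n$.

The quotient $g_n(\omega)/\prod_k(\omega-z_{k,n})$ has no zeros in $\overline U$, and its modulus on the boundary is bounded away from zero uniformly in large $n$. The minimum modulus principle extends this bound to $U$. Hence $\prod_k|\omega-z_{k,n}|\le Ca_n$, and so
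$$
\min_k|\omega-z_{k,n}|\le Ca_n^{1/m}.
$$
Finally, Eq.~\eqref{approx2} gives $b=D_\omega W_n^+f_\omega(p_n)+O(a_n)$. The leading term is Lipschitz on $I$, uniformly in large $n$. The confidence set is thus covered by $m\le S-1$ sets of diameter at most $Ca_n^{1/m}$. Since $B$ was arbitrary, (ii) follows.
\end{proof}

\subsection{Proofs of Theorem \ref{thm4} and Remark \ref{rem}}

\begin{proof}[Proof of Theorem \ref{thm4}]
Put $m=d+2$. Apply Lemma \ref{key} with the single point $\omega_1=1-\rho$ and multiplicity $m$. Take a small $\tau>0$ if $a_n=n^{-1/2}$, and $\tau=0$ if $a_n=n^{-1}$.

\emph{Step 1: the path.} Let $f=f_{\omega_1}(y)$ and $\dot f=\partial_\omega f_\omega(y)|_{\omega=\omega_1}$. Choose $x$, with first two columns $\one$ and $f$, so that the columns of $W=[\Gamma,x]$ form a basis of $V$.

We can arrange that the first three coordinates of $\dot f$ in this basis are not all zero. If $\dot f$ lies in the span of $\one$, $f$ and $\Gamma$, this is automatic, because $\one,f,\dot f$ are independent by (a). Otherwise, take $\dot f-\Gamma(1,1,1)'$ as the third column of $x$.

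For $\omega=\omega_1-h$, define
$$
b(h)=D_\omega W^+f_\omega(y).
$$
The externality coefficients vanish at $h=0$, and at least one has a nonzero derivative there. The derivatives of $f_\omega(y)$ at $\omega_1$ of orders $0,\dots,m-1$ all lie in $V$. Taylor's theorem gives
\begin{equation}\label{contact}
f_\omega(y)-WD_\omega^{-1}b(h)=f_\omega(y)-WW^+f_\omega(y)=O(h^m).
\end{equation}

\emph{Step 2: exact equilibria.} Consider the smooth map
$$
\mathcal E(\tilde y;h,\pi,\nu)=f_\omega(\tilde y)-\big[\Gamma(\tilde y,\tau,\pi,\nu),\ x\big]D_\omega^{-1}b(h).
$$
At $h=0$ it equals $f_{\omega_1}(\tilde y)-f_{\omega_1}(y)$ for every $(\pi,\nu)$. This vanishes at $\tilde y=y$, where its Jacobian in $\tilde y$ is diagonal and invertible. By the implicit function theorem, for $(h,\pi,\nu)$ near $(0,\bar\pi,0)$ there is a zero $\tilde y$ near $y$ with
$$
\|\tilde y-y\|\le C\|\mathcal E(y;h,\pi,\nu)\|.
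$$
The externality coefficients are $O(h)$, and $\Gamma(y,\tau,\pi,\nu)-\Gamma=O(\|\pi-\bar\pi\|+\nu)$. Together with Eq.~\eqref{contact}, this gives, at $(\pi,\nu)=(\pi_n,1/n)$,
\begin{equation}\label{close}
\|\tilde y-y\|\le C\big(h^m+h\,a_n\log n\big).
\end{equation}
For small $h_0$ and large $n$, Lemma \ref{game} now supplies games with $P_{n,h}=\mathbb P_{\tilde y,\tau}$ and $P_{n,0}=\mathbb P_{y,\tau}$.

At $h=0$, we have $p_n=y$ and $W_n\to W$, and every cell has a positive limiting frequency. The entries of $y$ are distinct, so $S<\infty$. If $w$ spans $V^\perp$, then $w'f_\omega(y)$ has a zero of multiplicity $d+2$ at $\omega_1$. By Lemma \ref{zeros}(a), it has no other zero. This completes (i).

\emph{Step 3: statistical distance.} Total variation is bounded by Hellinger distance, and squared Hellinger distance is subadditive over independent components \citep[Section 2.4]{tsybakov}.

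If $\tau=0$, the two distributions are products of $n(n-1)$ Bernoulli distributions whose parameters are bounded away from zero and one. Their distance is at most $Cn\|\tilde y-y\|$.

If $\tau>0$, they are obtained by applying the same Markov kernel to the arrays $(\tilde y_c+\tau\xi_{ic})_{i,c}$ and $(y_c+\tau\xi_{ic})_{i,c}$. A kernel cannot increase total variation. Each array has $nJ$ independent entries. The square root of the density of $\xi_{ic}$ is Lipschitz on $\mathbb R$ and has compact support, so each entry contributes at most $C\|\tilde y-y\|^2$ to the squared Hellinger distance. The distance is therefore at most $C\sqrt n\,\|\tilde y-y\|$.

In both cases the bound is $C\|\tilde y-y\|/a_n$, and Eq.~\eqref{close} proves (ii).

\emph{Step 4: length.} We use the relation between expected length and false coverage due to \citet{pratt}. Let $\vartheta(h)$ be the coordinate of interest, so that $\vartheta'(0)\ne0$. Put $h_n=\kappa_1a_n^{1/m}$, where $\kappa_1>0$ satisfies $C\kappa_1^m\le\eta/2$ for the constant in (ii). The interval $K_n=\vartheta([0,h_n])$ has length at least $|\vartheta'(0)|h_n/2$ for large $n$.

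Since $h_n\log n\to0$, part (ii) and the coverage condition give
$$
\inf_{t\in K_n}P_{n,0}(t\in\mathcal I_n)\ge1-\alpha-\eta/2-o(1).
$$
By Fubini's theorem, the same lower bound holds for the mean of $Y_n=|\mathcal I_n\cap K_n|/|K_n|$. Since $0\le Y_n\le1$, we have $P_{n,0}(Y_n\ge\eta/2)\ge E[Y_n]-\eta/2$. This proves (iii) with $\kappa=\eta\kappa_1|\vartheta'(0)|/4$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem}]
When $L=0$, every profile is even and $\|\pi_n-\bar\pi\|=O_p(n^{-1/2})$. Neither $\theta(h)$ nor the shock distribution depends on the profile, and the distribution of $X$ does not depend on $h$. Select the constructed equilibrium at each profile with $\|\pi_n-\bar\pi\|\le n^{-1/2}\log n$. The bound in (ii) is uniform over these profiles. It therefore holds for the joint distribution of $(X,G)$, up to an additional $o(1)$, and Step 4 applies unchanged.

For general $d$, use $T$ groups with no cycle, where $T^2\ge d+4$. Take $y$ with distinct entries close to the starting point in Step 1 of Lemma \ref{key}, and then a small $\tau>0$. Conclusions (b) and (c) of that lemma hold. Let $V$ be any subspace of dimension $d+3$ that contains $\one$, the columns of $\Gamma$, and $\partial_\omega^jf_\omega(y)|_{\omega=\omega_1}$ for $0\le j\le d-2$. The vectors $\one,f,\dot f$ are independent, because Lemma \ref{zeros}(a) rules out a double zero for a contrast of three cells. The proofs of (ii) and (iii) then apply with $m=d-1$.
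\end{proof}

\end{document}
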